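\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\begin{document}

\title{\textbf{The Largest Solution Range of the Semi-infinite Linear Matrix Inequality Related to the Kantorovich Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Zhao reduced the convexity of the Kantorovich function in $n$ variables to a semi-infinite linear matrix inequality in $N=n(n-1)/2$ unknowns, and proved for $n=3$ that the unknowns may range independently over $[2,4]$. We determine how far such a solution range can be enlarged. Under his restriction that all unknowns be at least 2, the solution set is exactly $[2,6]^N$. Without this restriction, the solutions correspond to the convex even quartic forms with normalized diagonal, and for $n\geq4$ the cube $[2,6]^N$ is still the unique largest box of solutions. Sets of other shapes do better, and we find by how much. Measure the width of a set by the $N$th root of its volume. As $n\to\infty$, the whole solution set has width $4+\Theta(n^{-2/5})$, and an explicit system of polynomially many linear matrix inequalities of size at most two attains this order. The standard sum-of-squares test reaches only $4+\Theta(n^{-1})$, and so certifies a fraction $\exp(-\Theta(n^{8/5}))$ of the solutions.

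\section{Introduction}

Let $A$ be an $n\times n$ positive definite matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, and let
$$K(x)=(x^TAx)(x^TA^{-1}x)$$
be its Kantorovich function. For a vector $\Delta=(\Delta_{ij})_{i<j}$ with $N=n(n-1)/2$ components, put
$$f_\Delta(y)=\frac14\Big(\sum_i y_i^4+\sum_{i<j}\Delta_{ij}y_i^2y_j^2\Big),\qquad H_n(\Delta,y)=\nabla^2f_\Delta(y).$$
In an orthonormal basis of eigenvectors, $K=4f_\Delta$ with $\Delta_{ij}=\lambda_i/\lambda_j+\lambda_j/\lambda_i$. This led Zhao \cite{Z} to the semi-infinite linear matrix inequality (LMI)
\begin{equation}\label{LMI}
H_n(\Delta,y)\succeq0\quad\textrm{for all }y\in\R^n,
\end{equation}
in which the $\Delta_{ij}\geq2$ are independent unknowns. He found the solution range $[2,6]$ for $n=2$ and the range $[2,4]$ for $n=3$. For general $n$ he stated the range $[2,\sqrt{5+2\sqrt6}]$.

Lin and Sinnamon \cite{LS} later showed that, in every dimension, $K$ is convex if and only if the condition number of $A$ is at most $3+2\sqrt2$. Their theorem decides (\ref{LMI}) on the $(n-1)$-parameter family of vectors $\Delta$ that come from eigenvalues. The system itself has $N$ parameters, and two questions about it remain. How large can a solution range be? How much of it can be reached by finitely many LMIs?

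We write $S_n$ for the set of all $\Delta\in\R^N$ that satisfy (\ref{LMI}). Up to a scaling of the variables, these describe all convex even quartic forms in which every $y_i^4$ has a positive coefficient. We call $\omega(\Omega)=\vol(\Omega)^{1/N}$ the \emph{width} of a set $\Omega\subset\R^N$, so that the width of a cube is its side length.

For boxes the answer is elementary. The solutions with all $\Delta_{ij}\geq2$ form exactly the cube $[2,6]^N$, and for $n\geq4$ every other box in $S_n$ has width less than 4 (Theorem 2.3). Any further improvement must therefore use components below 2, which no Kantorovich function produces, and a set that is not a box. Our main results say how much can be gained in this way. We construct a set $P_n\subset S_n$ defined by $\Delta\geq0$ and at most $n^{10}$ LMIs of size $2\times2$, and prove for all $n\geq2$ that
$$4\exp\big(n^{-2/5}/8000\big)\ \leq\ \omega(P_n)\ \leq\ \omega(S_n)\ \leq\ 4\exp\big(3000\,n^{-2/5}\big)$$
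(Theorems 3.3 and 4.4). Thus no sufficient condition for (\ref{LMI}) beats ours by more than a constant factor in the excess width $\omega-4$.

The usual finite substitute for (\ref{LMI}) is sos-convexity \cite{HN}, which asks that $z^TH_n(\Delta,y)z$ be a sum of squares of polynomials in $(y,z)$. The set $T_n$ on which this holds turns out to be much smaller:
$$\omega(T_n)=4+\Theta(n^{-1})$$
(Theorem 5.3). For quartic forms, sos-convexity is known to be equivalent to convexity exactly when $n\leq3$ \cite{ABP,AP}. Volume comparisons of convex forms and sums of squares go back to Blekherman \cite{B}. Klep, \v{S}trekelj and Zalar \cite{KSZ} showed that several cones of even quartics have volume radii of the same order. In our setting even the leading constants agree, and the sets are separated by the second term.

The work closest in method is that of Kozma, Meyerovitch, Peled and Samotij \cite{KMPS}. They proved that the metric polytope exceeds its largest cube in volume by a factor $\exp(\Theta(n^{3/2}))$. First-order estimates for general hereditary bodies are given in \cite{FHSU}. From \cite{KMPS} we borrow the conditioning on all pairs that meet a given set of indices, the use of boxes of quantiles, and the idea of getting a lower bound from a slightly wider cube.

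The exponent here is different for the following reason. The constraints on three indices allow a cube wider than $[2,6]^N$, while those on four indices do not. Widening by $t$ gains about $n^2t$ in log-volume and creates about $n^4t^6$ violations, and these balance at $t=n^{-2/5}$. This is also the scale at which the probability that a random graph has no 4-clique changes its form \cite{JLR}. To reach it in the upper bound, we reveal many indices at once and apply Suen's inequality. A different entropy method for such subgraph problems is developed in \cite{KS}.

Section 2 treats boxes. Section 3 constructs the range $P_n$, and Section 4 proves that its excess width has the best possible order. Section 5 deals with sums of squares, and Section 6 lists some open questions.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\Delta_{ji}=\Delta_{ij}$, and we set $\Delta_{ii}=2$. The letter $e$ as an index denotes a pair $\{i,j\}$ with $i\neq j$. Logarithms are natural, and the constants implied by $\Theta$ are positive and absolute.

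\section{Sufficient, necessary conditions and the largest box}

Differentiating $f_\Delta$ twice gives
\begin{equation}\label{hess}
z^TH_n(\Delta,y)z=3\sum_iy_i^2z_i^2+\sum_{i<j}\Delta_{ij}\Big(\frac{y_i^2z_j^2+y_j^2z_i^2}{2}+2y_iz_iy_jz_j\Big).
\end{equation}
For $u\in\R^n$ define
$$Q_\Delta(u)=3\sum_iu_i^2+\sum_{i<j}\Delta_{ij}\big(|u_iu_j|+2u_iu_j\big).$$

\textbf{Lemma 2.1.} \emph{$\Delta\in S_n$ if and only if $\Delta\geq0$ componentwise and $Q_\Delta(u)\geq0$ for all $u\in\R^n$.}\\

\emph{Proof.} Taking two distinct coordinate vectors for $y$ and $z$ shows that $\Delta\geq0$ is necessary. Assume $\Delta\geq0$ and put $u_i=y_iz_i$. Since $y_i^2z_j^2+y_j^2z_i^2\geq2|u_iu_j|$, the form (\ref{hess}) is at least $Q_\Delta(u)$. Equality holds when $|y_i|=|z_i|$ for all $i$, and every $u$ arises from such a choice. $\Box$\\

With sums over $i<j$, we can rewrite $Q_\Delta$ as
\begin{equation}\label{ident}
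Q_\Delta(u)=3\Big(\sum_iu_i\Big)^2+3\sum_{u_iu_j>0}(\Delta_{ij}-2)|u_iu_j|+\sum_{u_iu_j<0}(6-\Delta_{ij})|u_iu_j|.
\end{equation}
Let the nonzero entries of $u$ be $(1,-1)$, $(1,1,-2)$ or $(1,1,-1,-1)$. We find that every $\Delta\in S_n$ satisfies $\Delta_{ij}\leq6$ and, for distinct indices,
\begin{align}
3(2-\Delta_{ij})&\leq2(6-\Delta_{ik})+2(6-\Delta_{jk}),\label{three}\\
3(2-\Delta_{ij})+3(2-\Delta_{kl})&\leq(6-\Delta_{ik})+(6-\Delta_{il})+(6-\Delta_{jk})+(6-\Delta_{jl}).\label{four}
\end{align}
In particular, $S_n$ is a closed convex subset of $[0,6]^N$. It is invariant under permutations of $[n]$, and restricting a solution to $m$ of the indices gives a point of $S_m$.\\

\textbf{Lemma 2.2.} \emph{If a box $\prod_e[L_e,U_e]$ is contained in $S_4$, then}
$$\sum_e\Big(U_e-L_e+\frac14(2-L_e)_+\Big)\leq24.$$

\emph{Proof.} Put $\sigma=\sum_e(6-U_e)$, a sum of six nonnegative terms. We may apply (\ref{three}) and (\ref{four}) with $L$ on the left and $U$ on the right. Adding the three instances of (\ref{four}) gives $3\sum_e(2-L_e)\leq2\sigma$. Hence
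$$\sum_e(U_e-L_e)=24-\sigma+\sum_e(2-L_e)\leq24-\sigma/3.$$
Averaging (\ref{three}) over the two choices of $k$ bounds $3(2-L_e)_+$ by the sum of $6-U_{e'}$ over the four pairs $e'$ that share exactly one index with $e$. Therefore $3\sum_e(2-L_e)_+\leq4\sigma$, and the claim follows. $\Box$\\

\textbf{Theorem 2.3.} \emph{(i) For $n\geq2$, the solutions of (\ref{LMI}) with all $\Delta_{ij}\geq2$ are exactly the points of $[2,6]^N$.}

\emph{(ii) For $n\geq4$, every closed axis-parallel box in $S_n$ other than $[2,6]^N$ has average side length, and hence width, less than 4.}\\

\emph{Proof.} On $[2,6]^N$ every term of (\ref{ident}) is nonnegative, and $\Delta_{ij}\leq6$ is necessary. This proves (i). For (ii), average Lemma 2.2 over all four-element subsets of $[n]$ to get
$$\sum_e\Big(U_e-L_e+\frac14(2-L_e)_+\Big)\leq4N.$$
If the average side is at least 4, then all $L_e\geq2$. As all $U_e\leq6$, the box is $[2,6]^N$. $\Box$\\

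Part (i) contains the result of \cite{LS} on $K$, because $\kappa+1/\kappa\leq6$ means $\kappa\leq3+2\sqrt2$ for $\kappa\geq1$. Part (ii) fails for $n=3$, where $S_3$ contains the cube $[1/4,9/2]^3$ of width $17/4$. Indeed, on that cube and for $a,b,c\geq0$,
$$Q_\Delta(a,b,-c)\geq\frac{21}{16}(a-b)^2+3\Big(c-\frac34(a+b)\Big)^2,$$
and the other sign patterns are symmetric to this one or trivial. The next section uses this slack on three indices in every dimension.

\section{An improved solution range from finitely many LMIs}

For tuples $\alpha,\beta\in[n]^5$, with repeated entries allowed, put
$$a(\alpha)=\frac3{10}\sum_{1\leq r<s\leq5}\Delta_{\alpha_r\alpha_s},\qquad b(\alpha,\beta)=\frac1{25}\sum_{r,s=1}^5\Delta_{\alpha_r\beta_s}.$$
Both are affine in $\Delta$ (recall that $\Delta_{ii}=2$). Let $P_n$ be the set of all $\Delta\geq0$ such that
\begin{equation}\label{finite}
\left[\begin{array}{cc}a(\alpha)&b(\alpha,\beta)\\ b(\alpha,\beta)&a(\beta)\end{array}\right]\succeq0\quad\textrm{whenever $\alpha$ and $\beta$ have no common entry.}
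\end{equation}
Averaging over tuples is the device behind P\'olya-type approximations of the copositive cone; see \cite{BK}.\\

\textbf{Lemma 3.1.} \emph{$[2,6]^N\subset P_n\subset S_n$.}\\

\emph{Proof.} On the cube we have $a\geq6\geq b\geq0$, which gives the first inclusion. Let $\Delta\in P_n$, and write $u=u^+-u^-$ with nonnegative parts of disjoint supports. Let $\sigma_\pm$ be the sum of the entries of $u^\pm$. If $\sigma_+\sigma_-=0$, then $Q_\Delta(u)\geq0$ because $\Delta\geq0$. Otherwise draw the entries of $\alpha$ from the distribution $u^+/\sigma_+$ and those of $\beta$ from $u^-/\sigma_-$, all independently. Then
\begin{align*}
2Q_\Delta(u)&=\sum_{i,j=1}^n\Delta_{ij}\big(3u_i^+u_j^++3u_i^-u_j^--2u_i^+u_j^-\big)\\
&=\E\big[\sigma_+^2a(\alpha)+\sigma_-^2a(\beta)-2\sigma_+\sigma_-b(\alpha,\beta)\big]\geq0.
\end{align*}
Now apply Lemma 2.1. $\Box$\\

\textbf{Lemma 3.2.} \emph{Let $0<t\leq10^{-3}$ and $\Delta\in[2-11t,\,6-10t]^N$. Call a pair $e$ critical if $\Delta_e<2+250t$ or $\Delta_e>6-825t$. If no four indices have all six of their pairs critical, then $\Delta\in P_n$.}\\

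\emph{Proof.} Let $\alpha,\beta$ have no common entry. We have $a(\alpha),a(\beta)\geq6-33t>0$ and $0\leq b\leq6-10t$, where $b=b(\alpha,\beta)$. It remains to show that $b^2\leq a(\alpha)a(\beta)$.

\emph{Case 1.} The two tuples contain at most three distinct indices in all. Then one tuple, say $\beta$, is constant, so $a(\beta)=6$. The tuple $\alpha$ takes at most two values, so at most six of its ten pairs of entries are unequal. Thus $a(\alpha)\geq6-19.8t$, and
$$a(\alpha)a(\beta)\geq36-118.8t\geq(6-10t)^2\geq b^2.$$

\emph{Case 2.} They contain at least four distinct indices. Then two of these form a pair that is not critical. If one lies in $\alpha$ and the other in $\beta$, then $b\leq6-825t/25=6-33t$, which suffices. If both lie in one tuple, say $\alpha$, then $a(\alpha)\geq6-33t+75t$. Hence
$$a(\alpha)a(\beta)\geq(6+42t)(6-33t)\geq36\geq b^2.\qquad\Box$$

\textbf{Theorem 3.3.} \emph{For every $n\geq2$, we have $\omega(S_n)\geq\omega(P_n)\geq4\exp(n^{-2/5}/8000)$.}\\

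\emph{Proof.} Let $t=n^{-2/5}/1000$, and choose $\Delta$ uniformly from the cube of Lemma 3.2, whose side is $4+t$. The pairs are critical independently, each with probability $1076t/(4+t)\leq270t$.

Harris's inequality \cite{H} says that decreasing events in independent indicator variables are positively correlated. Hence the hypothesis of Lemma 3.2 holds with probability at least
$$\big(1-(270t)^6\big)^{\binom n4}\geq\exp\big(-(270t)^6n^2N/6\big).$$
Here we used $\binom n4\leq n^2N/12$ and $1-x\geq\exp(-2x)$ on $[0,1/2]$. Since $t^5n^2=10^{-15}$ and $270^6/6<6.5\cdot10^{13}$,
$$\log\frac{\omega(P_n)}4\geq\log\Big(1+\frac t4\Big)-0.065\,t\geq\frac t8.\qquad\Box$$

\section{The limit of improvement for arbitrary solution ranges}

We now bound the volume of $S_n$ from above. For a random vector $Y$ with a bounded, compactly supported density $g$, let $h(Y)=-\int g\log g$ be its entropy. We write $h(\mu)$ if $\mu$ is the law of $Y$. We use the chain rule and the fact that conditioning does not increase entropy; see \cite[Section 2]{KMPS}.

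Suppose that $Y\in\Omega$ almost surely, and let $Z$ have independent components with the same laws as those of $Y$. Then
\begin{equation}\label{KL}
\sum_eh(Y_e)-h(Y)\geq-\log\Prob(Z\in\Omega).
\end{equation}
Indeed, the left side is the Kullback--Leibler divergence of $Y$ from $Z$, and (\ref{KL}) is Jensen's inequality. We also use Pr\'ekopa's theorem \cite{P}, by which marginals and distribution functions of log-concave densities are log-concave.

\subsection{Entropy estimates for the solution set}

\textbf{Lemma 4.1.} \emph{Let $\mu$ be a probability law on $[0,6]$ with a log-concave density $g$ and quantile function $q$. For measurable $w:[0,6]\to[1,5/4]$ and $0<\eta\leq1/4$,}
$$h(\mu)+\int\log w\,d\mu\leq\log\int_{q(\eta)}^{q(1-\eta)}w(x)\,dx+7\eta.$$

\emph{Proof.} Put $\psi=g\circ q=1/q'$ on $(0,1)$. This function is positive and locally Lipschitz. Its derivative equals $(\log g)'\circ q$ almost everywhere and so is nonincreasing. Thus $\psi$ is concave, as is well known. The left side of the claim equals $\int_0^1\log\big(w(q(s))/\psi(s)\big)\,ds$.

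Let $\varphi:[0,1]\to[\eta,1-\eta]$ be the bijection that is the identity on $[2\eta,1-2\eta]$ and has slope $1/2$ elsewhere. By a change of variables and Jensen's inequality,
$$\log\int_{q(\eta)}^{q(1-\eta)}w(x)\,dx\geq\int_0^1\log\frac{w(q(\varphi(s)))\,\varphi'(s)}{\psi(\varphi(s))}\,ds.$$
The two integrands agree on $[2\eta,1-2\eta]$. For $0<s<2\eta$ we have $\varphi(s)=\eta+s/2\geq s$, and concavity gives $\psi(\varphi(s))\leq\psi(s)\varphi(s)/s$. Hence
$$\frac{w(q(\varphi(s)))\,\varphi'(s)}{\psi(\varphi(s))}\geq\frac45\cdot\frac s{2\eta+s}\cdot\frac{w(q(s))}{\psi(s)}.$$
The loss on this interval is at most $2\eta\log(5/4)+4\eta\log2$. The other end is symmetric, and $4\log(5/4)+8\log2<7$. $\Box$\\

Put $\rho=\log(5/4)$ and
$$D(\mu)=h(\mu)+\rho\,\mu([0,2))-\log4.$$
This corresponds to the weight $w$ that equals $5/4$ on $[0,2)$ and 1 on $[2,6]$. Jensen's inequality gives $D(\mu)\leq\log(6.5/4)<1/2$. The term with $\rho$ will let us control the components below 2.\\

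\textbf{Lemma 4.2.} \emph{Let $\mu_e$, for the six pairs $e\subset[4]$, be laws on $[0,6]$ with log-concave densities. Suppose that $\eta=\frac1{48}\sum_eD(\mu_e)>0$. Then $\eta<1/16$, and there are intervals $A_e$ with $\mu_e(A_e)=\eta$ whose product is disjoint from $S_4$.}\\

\emph{Proof.} The bound on $\eta$ follows from $D<1/2$. Let $L_e$ and $U_e$ be the quantiles of $\mu_e$ at $\eta$ and $1-\eta$. If $\prod_e[L_e,U_e]\subset S_4$, then Lemma 4.1, the concavity of the logarithm and Lemma 2.2 give
$$8\eta\leq\log\Big[\frac1{24}\sum_e\Big(U_e-L_e+\frac14(2-L_e)_+\Big)\Big]+7\eta\leq7\eta,$$
which is false. By Lemma 2.1, there are therefore a point $\Delta$ of this box and a vector $u$ with $Q_\Delta(u)<0$.

The value $Q_\Delta(u)$ is nondecreasing in $\Delta_{ij}$ when $u_iu_j\geq0$, and decreasing otherwise. Take $A_{ij}=[0,L_{ij}]$ in the first case and $A_{ij}=[U_{ij},6]$ in the second. Then $Q_{\Delta'}(u)<0$ for every $\Delta'\in\prod_eA_e$. $\Box$\\

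We need Janson's form of Suen's inequality \cite{J}. Let $\chi_J$ be finitely many indicator variables. Let $\sim$ be a graph on their indices such that any two disjoint subfamilies with no edge between them are independent. Then
\begin{equation}\label{suen}
\Prob(\textrm{all }\chi_J=0)\leq\exp\big(-m_1+m_2\exp(2\delta)\big),
\end{equation}
where $m_1=\sum_J\E\chi_J$, $m_2=\frac12\sum_J\sum_{J'\sim J}\E\chi_J\chi_{J'}$ and $\delta=\max_J\sum_{J'\sim J}\E\chi_{J'}$.\\

\textbf{Lemma 4.3.} \emph{Let $m\geq4$ and $\theta=1/16000$. Let $Y$ be a random point of $S_m$ with a bounded density, whose components have log-concave laws $\mu_e$. Then}
$$\sum_eh(\mu_e)-h(Y)\geq\theta\sum_e\big(D(\mu_e)-8m^{-2/5}\big).$$

\emph{Proof.} Put $M=\binom m2$ and $\tau=m^{-2/5}$, and let $\bar D$ be the mean of the $D(\mu_e)$. The left side is nonnegative, so we may assume $\bar D>8\tau$. For each four-element set $J\subset[m]$ let $\eta_J=\frac1{48}\sum_{e\subset J}D(\mu_e)$. The mean of these numbers is $\bar D/8$. Call $J$ \emph{active} if $\eta_J\geq\tau$, and in that case let $A_{J,e}$ be the intervals from Lemma 4.2.

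Let $Z$ have independent components with laws $\mu_e$. For each active $J$, toss an independent coin with success probability $1/(10m^2\eta_J^5)$. This is at most $1/10$, because $\tau^5=m^{-2}$. Let $\chi_J=1$ if the coin succeeds and $Z_e\in A_{J,e}$ for all $e\subset J$, and let $\chi_J=0$ otherwise. If $Z\in S_m$, then all $\chi_J$ vanish. We apply (\ref{suen}), joining distinct active sets when they share at least two indices.

We have $\E\chi_J=\eta_J/(10m^2)$. Since $\binom m4\geq m^2M/96$,
$$m_1\geq\frac1{10m^2}\sum_{\textrm{all }J}(\eta_J-\tau)\geq\frac{M(\bar D-8\tau)}{7680}.$$
Fix an active $J$. At most $3m^2$ active sets $J'$ share exactly two indices with it. Each has five pairs not contained in $J$, so
$$\E\chi_J\chi_{J'}\leq\E\chi_J\cdot\frac{\eta_{J'}^5}{10m^2\eta_{J'}^5}=\frac{\E\chi_J}{10m^2}.$$
At most $4m$ active sets $J'$ share exactly three indices with it. Each has three pairs not contained in $J$, so
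$$\E\chi_J\chi_{J'}\leq\frac{\E\chi_J}{10m^2\eta_{J'}^2}\leq\frac{\E\chi_J}{10m}.$$
Hence $m_2\leq0.35\,m_1$. Also $\delta\leq(3m^2+4m)/(160m^2)\leq1/40$. By (\ref{suen}), $-\log\Prob(Z\in S_m)\geq m_1/2$, and (\ref{KL}) finishes the proof. $\Box$

\subsection{The width of the solution set}

From now on $X$ is uniformly distributed on the convex body $S_n$, and $\pi_n=\Prob(X_{12}<2)$.\\

\textbf{Theorem 4.4.} \emph{For every $n\geq2$,}
$$\log\frac{\omega(S_n)}4+\rho\,\pi_n\leq3000\,n^{-2/5}.$$
\emph{Consequently $\omega(P_n)$ and $\omega(S_n)$ are both $4+\Theta(n^{-2/5})$.}\\

\emph{Proof.} For $0\leq k\leq n-2$, let $F_k$ be the collection of all $X_{ij}$ with $\min\{i,j\}\leq k$. By symmetry, $h_k=h(X_{ij}\mid F_k)$ is the same for all $k<i<j$. Put
$$\varepsilon_k=h_k+\rho\pi_n-\log4.$$
If $\mu_e$ is the conditional law of such a component given $F_k$, then $\E D(\mu_e)=\varepsilon_k$. In particular $\varepsilon_k\leq1/2$.

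Let $m\geq4$ with $k+m\leq n$, and put $M=\binom m2$. Let $Y$ consist of the $X_e$ with $e\subset\{k+1,\dots,k+m\}$. Given $F_k$, the other components of $X$ are almost surely uniform on a convex body. So $Y\in S_m$ has a bounded log-concave conditional density. Applying Lemma 4.3 conditionally and taking expectations, we get
$$Mh_k-h(Y\mid F_k)\geq\theta M\big(\varepsilon_k-8m^{-2/5}\big).$$
On the other hand, the chain rule gives
$$h(Y\mid F_k)\geq\sum_eh\big(Y_e\mid F_k,(Y_{e'})_{e'\neq e}\big)\geq Mh_{k+m-2}.$$
For the second inequality, note that the $M$ terms are equal by symmetry. For $e=\{k+m-1,k+m\}$, every conditioning variable belongs to $F_{k+m-2}$. The last two displays yield
\begin{equation}\label{rec}
\varepsilon_{k+m-2}\leq(1-\theta)\varepsilon_k+8\theta m^{-2/5}.
\end{equation}

We show by induction that $\varepsilon_l\leq900(l+1)^{-2/5}$ for $0\leq l\leq n-2$. For $l+1\leq64000$ this follows from $\varepsilon_l\leq1/2$. Otherwise put $j=\lfloor\theta(l+1)\rfloor\geq4$, $k=l-j$ and $m=j+2$. Then $k+1\geq(1-\theta)(l+1)$ and $m\geq\theta(l+1)$. Since $\theta^{-2/5}<60$ and $(1-\theta)^{3/5}\leq1-3\theta/5$, (\ref{rec}) gives
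$$(l+1)^{2/5}\varepsilon_l\leq900(1-3\theta/5)+480\,\theta\leq900.$$

Finally, $F_{k+1}$ adds $n-k-1$ components to $F_k$. Therefore
$$\log\vol(S_n)=h(X)\leq\sum_{k=0}^{n-2}(n-k-1)h_k,$$
and so
$$N\Big(\log\frac{\omega(S_n)}4+\rho\pi_n\Big)\leq900(n-1)\sum_{l=1}^{n-1}l^{-2/5}\leq1500(n-1)n^{3/5}=3000Nn^{-2/5}.$$
The last assertion follows by combining this with Theorem 3.3. $\Box$\\

The same estimates show how far a typical solution lies from the cube.\\

\textbf{Corollary 4.5.} \emph{We have $\pi_n=\Theta(n^{-2/5})$. Moreover, there is an absolute constant $C$ such that, with probability tending to one as $n\to\infty$, all components of $X$ lie in $[2-Cn^{-2/5}\log n,\ 6]$.}\\

\emph{Proof.} The upper bound on $\pi_n$ follows from Theorem 4.4 and $\omega(S_n)\geq4$. Put $\tau=n^{-2/5}$, and let $G$ and $q$ be the distribution and quantile functions of $X_{12}$. Subadditivity of entropy and Theorem 3.3 give $h(X_{12})\geq\log4+\tau/8000$. By Lemma 4.1 with $w=1$, we get $6-q(\eta)\geq4\exp(\tau/8000-7\eta)$. Hence
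$$q(\eta)\leq2-\tau/2000+28\eta\qquad(0<\eta\leq1/4).$$
Taking $\eta=\tau/56000$ shows that $\pi_n\geq\tau/56000$.

For large $n$ we may also take $\eta=3\pi_n$, which gives $G(2+84\pi_n)\geq3G(2)$. As $G$ is log-concave, $G(2-s)\leq\pi_n\exp(-s/(84\pi_n))$ for $s\geq0$. Put $s=168\pi_n\log n$ and sum over the $N$ components. $\Box$

\section{The solution range certified by sums of squares}

Recall that $T_n\subset S_n$ is the set of $\Delta$ for which (\ref{hess}) is a sum of squares. It has a short semidefinite description.\\

\textbf{Lemma 5.1.} \emph{$\Delta\in T_n$ if and only if there is a matrix $R\succeq0$ with unit diagonal such that $2R_{ij}\leq\Delta_{ij}\leq6R_{ij}$ for all $i<j$.}\\

\emph{Proof.} Given such an $R$, put $u_i=y_iz_i$. The form (\ref{hess}) equals
$$3u^TRu+\sum_{i<j}\Big[\frac{3(\Delta_{ij}-2R_{ij})}4(y_iz_j+y_jz_i)^2+\frac{6R_{ij}-\Delta_{ij}}4(y_iz_j-y_jz_i)^2\Big].$$
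Conversely, a biquadratic sum of squares is a sum of squares of bilinear forms. So it equals $\|\sum_{i,j}y_iz_jv_{ij}\|^2$ for some vectors $v_{ij}$. Comparing coefficients gives $\|v_{ii}\|^2=3$ and, for $i\neq j$,
$$\|v_{ij}\|^2=\Delta_{ij}/2,\qquad v_{ii}^Tv_{jj}+v_{ij}^Tv_{ji}=\Delta_{ij}.$$
Put $R_{ij}=v_{ii}^Tv_{jj}/3$. The Cauchy--Schwarz inequality gives $|\Delta_{ij}-3R_{ij}|\leq\Delta_{ij}/2$, as required. $\Box$\\

Thus $T_n$ is a union of boxes indexed by correlation matrices. To bound its volume, we replace $R$ by a Gaussian projection to a fixed number $r$ of dimensions. The next lemma shows that the noisy distances obtained in this way are accurate enough. In it, $\xi$ is a chi-square variable with $r$ degrees of freedom, divided by $r$.\\

\textbf{Lemma 5.2.} \emph{There is a positive integer $r$ with the following property. For every $W\in[4,7]$ there are probability densities $p(\cdot\mid s)$ on $\R$, depending measurably on $s>0$, such that}
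$$\E\log p(x\mid d\xi)\geq-\log W+d/7$$
\emph{whenever $0<d\leq W/4$ and $2-2d\leq x\leq2+W-6d$.}\\

\emph{Proof.} For an integer $k\geq2$, a number $\gamma\geq1$ and $v>0$, put
$$g_1(v)=(\gamma-v^k)/k,\qquad g_2(v)=\gamma v^{-k}-v^{-k-1},$$
$$I_1=\int_0^\infty\exp g_1(v)\,dv,\qquad I_2=\int_0^\infty\big(\exp g_2(v)-\mathbf 1_{\{v\geq1\}}\big)_+\,dv.$$
Let $\gamma=1$ and $k\to\infty$. Then $I_1=\exp(1/k)\,k^{1/k}\,\Gamma(1+1/k)\to1$. Also $I_2\to0$: on $(0,1)$ the function $g_2$ is negative and tends to $-\infty$, and on $[1,\infty)$ the integrand is at most $2v^{-k}$.

For fixed $k$, both integrals are finite and continuous in $\gamma$ by dominated convergence. So we can fix $k$ and $\gamma>1$ with $I_1+3I_2\leq6/5$. Every fixed positive or negative moment of $\xi$ tends to 1 as $r\to\infty$. We can therefore fix $r>2k$ with
$$\E\xi^{-k}\leq\gamma,\qquad\E\xi^{k+1}\leq\gamma\,\E\xi^k,\qquad\E|\xi-1|\leq1/10.$$
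Define
$$w(x,s)=\begin{cases}\exp g_1\big((2-x)/(2s)\big),&x<2,\\ \exp g_2\big((2+W-x)/(6s)\big),&2\leq x<2+W,\\ 0,&x\geq2+W.\end{cases}$$
Put $Z(s)=\int w(x,s)\,dx$ and $p(x\mid s)=w(x,s)/Z(s)$.

Let $x$ and $d$ be as in the statement. If $x<2$, then $v=(2-x)/(2d)\leq1$, and $\E g_1(v/\xi)=(\gamma-v^k\E\xi^{-k})/k\geq0$. If $x\geq2$, then $v=(2+W-x)/(6d)\geq1$, and
$$\E g_2(v/\xi)\geq(v^{-k}-v^{-k-1})\,\E\xi^{k+1}\geq0.$$
In both cases $\E\log w(x,d\xi)\geq0$.

Next, $Z(s)\leq2sI_1+6sI_2+(W-6s)_+\leq2.4s+(W-6s)_+$. Since $W\geq4d$,
$$\E Z(d\xi)\leq2.4d+(W-6d)_++0.6d\leq W-d.$$
By Jensen's inequality, $\E\log Z(d\xi)\leq\log(W-d)\leq\log W-d/7$. $\Box$\\

\textbf{Theorem 5.3.} \emph{There is an absolute constant $C$ such that, for every $n\geq2$,}
$$4^N\,1.08^{\lfloor n/2\rfloor}\leq\vol(T_n)\leq4^N\exp(Cn).$$
\emph{In particular, $\omega(T_n)=4+\Theta(n^{-1})$.}\\

\emph{Proof.} \emph{Lower bound.} Let $V=[\lfloor n/2\rfloor]$ and $V'=[n]\setminus V$. For $I\subset V$, put $s_i=1-1/n$ if $i\in I$ and $s_i=1$ otherwise. The matrix with unit diagonal and off-diagonal entries $s_is_j$ is positive semidefinite. By Lemma 5.1, $T_n$ contains the box $\prod_{i<j}[2s_is_j,6s_is_j]$. Its volume is $4^N(1-1/n)^{(n-1)|I|}\geq4^N\exp(-|I|)$.

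Keep the points of this box at which every $i\in I$ has some $j\in V'$ with $\Delta_{ij}<2$. For a uniform point of the box, each of these inequalities holds independently with probability $1/(2n-2)$. As $|V'|\geq n/2$, we keep a fraction at least $(1-\exp(-1/4))^{|I|}$.

The sets kept for different $I$ are disjoint, because $\Delta_{ij}\geq2$ on the box whenever $i\in V\setminus I$ and $j\in V'$. Summing over $I$ and using $(1-\exp(-1/4))\exp(-1)>0.08$ proves the lower bound.

\emph{Upper bound.} Take $W=4+6/n$, and take $r$ and $p$ from Lemma 5.2. For $x=(x_1,\dots,x_n)\in(\R^r)^n$, put $s_{ij}(x)=\|x_i-x_j\|^2/(2r)$. Let $\nu_0$ be the Gaussian measure under which all $rn$ coordinates are independent, with mean zero and variance $7r/n$. Then
$$\Phi(\Delta)=\int\prod_{i<j}p\big(\Delta_{ij}\mid s_{ij}(x)\big)\,d\nu_0(x)$$
is a probability density on $\R^N$. We bound it from below on $T_n$ by a standard change of measure.

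Let $\Delta\in T_n$, and let $R$ be as in Lemma 5.1. Note that $0\leq R_{ij}\leq1$. The numbers $d_{ij}=1-R_{ij}+1/n$ satisfy
$$0<d_{ij}\leq W/4,\qquad2-2d_{ij}\leq\Delta_{ij}\leq2+W-6d_{ij}.$$
Let $\Pi$ be the orthogonal projection onto the vectors with coordinate sum zero, and put $\Sigma=\Pi R\Pi+\mathrm{Id}/n$. Let $\nu$ be the law under which the $r$ rows of the matrix $(x_1,\dots,x_n)$ are independent centered Gaussian vectors with covariance $\Sigma$. Since $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}=2d_{ij}$, the variable $s_{ij}(x)$ has the law of $d_{ij}\xi$ under $\nu$.

We also have $\det\Sigma\geq n^{-n}$ and
$$n\operatorname{tr}\Sigma=2\sum_{i<j}(1-R_{ij})+n\leq2\sum_{i<j}d_{ij}+n.$$
The formula for the divergence of two Gaussian measures now gives
$$\int\log\frac{d\nu}{d\nu_0}\,d\nu=\frac r2\Big(\frac{n\operatorname{tr}\Sigma}{7r}-n+n\log\frac{7r}n-\log\det\Sigma\Big)\leq\frac17\sum_{i<j}d_{ij}+\frac{rn}2\log(7r).$$
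By Jensen's inequality and Lemma 5.2,
$$\log\Phi(\Delta)\geq\sum_{i<j}\E\log p(\Delta_{ij}\mid d_{ij}\xi)-\int\log\frac{d\nu}{d\nu_0}\,d\nu\geq-N\log W-\frac{rn}2\log(7r).$$
This bound does not depend on $\Delta$ or $R$, and $\Phi$ has integral one. Therefore
$$\vol(T_n)\leq W^N(7r)^{rn/2}\leq4^N\exp(3n/4)\,(7r)^{rn/2}.\qquad\Box$$

Theorems 3.3, 4.4 and 5.3 together give the following comparison.\\

\textbf{Corollary 5.4.} \emph{As $n\to\infty$, both $\vol(T_n)/\vol(S_n)$ and $\vol(T_n)/\vol(P_n)$ are $\exp(-\Theta(n^{8/5}))$. In particular, for all but a fraction $\exp(-cn^{8/5})$ of the points $\Delta\in P_n$, the form $f_\Delta$ is convex but not sos-convex. Here $c>0$ is absolute and $n$ is sufficiently large.}

\section{Conclusions}

Under the restriction $\Delta_{ij}\geq2$, Zhao's solution range extends to $[2,6]$ in every dimension and no further. Without that restriction, the largest box still has width 4 when $n\geq4$. Sos-convexity raises the width to $4+\Theta(n^{-1})$. The finite system (\ref{finite}) raises it to $4+\Theta(n^{-2/5})$, and this is also the order for the whole solution set.

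We have determined these orders but not their constants, and our numerical bounds are crude. Do the sequences $n^{2/5}(\omega(S_n)-4)$ and $n(\omega(T_n)-4)$ converge? Is the logarithm in Corollary 4.5 needed? Finally, (\ref{finite}) uses $O(n^{10})$ inequalities, and it would be useful to know how small a semidefinite description can be while still reaching the order $n^{-2/5}$.

\end{document}
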